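\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bx}{\boldsymbol{\xi}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\ts}{\tilde{\mathbf{t}}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\UF}{\mathrm{UF}}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\pend}{\hfill$\blacksquare$\par\medskip}

\title{Exact computation of projection regression depth\\ at near-optimal cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projection regression depth (PRD) of a candidate fit $\bb\in\R^p$ is defined through a supremum of sample medians over all directions. The known exact algorithms cost $O(n^2\log n)$ for $p=2$. For $p>2$ they solve an optimization problem on each of $O(n^{p(p-1)})$ cones. It is shown here that, for fixed $p$, the PRD can be computed exactly with expected cost $O(n\log n)$ ($p=2$), $O(n^{p-1})$ ($p>2$, $n$ odd) and $n^{p-1}\log^{O(1)}n$ ($p>2$, $n$ even). Deterministic versions cost $O(n^{p-1+\eta})$ for any $\eta>0$. The regular sample median is used, the data need not be in general position, and no iterative optimization is involved. Two lower bounds complement the algorithms. The cost for $p=2$ is optimal for algebraic computation trees, and for $p>2$ the exponent $p-1$ is optimal under the strong exponential time hypothesis.
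\end{abstract}

\section{Introduction}

A depth function ranks the candidate values of a parameter by how centrally they sit in the data, and its maximizer serves as a multivariate median. Two such rankings are prominent in linear regression. The regression depth of Rousseeuw and Hubert (1999) descends from halfspace depth and sees only the signs of the residuals. The projection regression depth (PRD), which Zuo (2018) built on the P-estimates of Maronna and Yohai (1993), also sees their sizes.

Consider a sample $\{(\mathbf{x}_i',y_i)',\ i=1,\dots,n\}$ in $\R^p$, $p\ge2$, from the model $y=(1,\mathbf{x}')\bb+e$. Put $\bw_i=(1,\mathbf{x}_i')'$ and $r_i(\bb)=y_i-\bw_i'\bb$, and let $S_y$ be the median absolute deviation of the $y_i$. The unfitness (UF) and the PRD of $\bb$ are
\begin{equation}\label{UF}
\UF(\bb)=\sup_{\|\bv\|=1}\Big|\mathop{\rm Med}_{\bw_i'\bv\ne0}\Big\{\frac{r_i(\bb)}{\bw_i'\bv}\Big\}\Big|\Big/S_y,
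\qquad \mathrm{PRD}(\bb)=\frac1{1+\UF(\bb)} .
\end{equation}
Here Med is the regular sample median, which averages the two middle values of an even number of terms. Directions orthogonal to every $\bw_i$ are ignored.

The exact computation of (\ref{UF}) was first treated by Zuo (2019) (Z19). Theorem 2.1 of Z19 gives the cost $O(n^2\log n)$ for $p=2$ and
$O\big(N(n,p)(p^3+n\log n+np^{1.5}+npN_{iter})\big)$ for $p>2$. The number $N(n,p)$ has order $n^{p(p-1)}$ for data in general position, and $N_{iter}$ counts the iterations of a nonconvex solver. Zuo (2020) obtains the same order in $n$, and we know of no later improvement.

A natural way to do better is to visit only the pieces of the unit sphere on which the middle observations stay fixed. This leads to the problem of counting halving hyperplanes. For $p\ge4$, Cao, Qi and Wang (2026) bound their number by $O(n^{p-1/p})$. For $p=2$ a bound $n^{1+o(1)}$ has been announced by Gu (as reported in arXiv:2612.34200). There can, however, be $n^{p-1}e^{\Omega(\sqrt{\log n})}$ of them (T\'oth (2001)).

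The main goal of this article is to compute (\ref{UF}) without listing these pieces. The resulting orders of cost, for fixed $p$ and any $\eta>0$, are given below. Every expected cost is smaller than T\'oth's bound.
\begin{center}
\begin{tabular}{llll}
\hline
 & Z19 & here, expected & here, deterministic\\
\hline
$p=2$ & $n^2\log n$ & $n\log n$ & $n\log^3n$\\
$p>2$, $n$ odd & $n^{p(p-1)+1}(\log n+N_{iter})$ & $n^{p-1}$ & $n^{p-1}\log^3 n$\\
$p>2$, $n$ even & $n^{p(p-1)+1}(\log n+N_{iter})$ & $n^{p-1}\log^{O(1)}n$ & $n^{p-1+\eta}$\\
\hline
\end{tabular}
\end{center}

For odd $n$ the problem is an anchored form of the narrowest slab problem behind least median of squares (Erickson, Har-Peled and Mount (2006) (EHM06)). We solve it by adapting the randomized optimization technique of Chan (1999). The new part is the case of even $n$, where a sum of two order statistics must be maximized. We first maximize the lower one. Its maximum is the radius of a ball, and any better solution with two positive middle values lies in the outer zone of this ball in an arrangement of $2n$ hyperplanes. That zone has size $O(n^{p-1})$ by a theorem of Raz (2015), and a convexity property allows us to search it through vertices alone.

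Section 2 reformulates the problem and gives the theoretical results and the algorithm. Section 3 proves the lower bounds. Section 4 concludes with what remains open.

\section{Computation of PRD}

\subsection{The computation problem}

Throughout, $p$ is fixed and constants may depend on it. The only assumption is
\[
\textbf{(A)}\qquad S_y>0\quad\text{and}\quad r_i(\bb)\ne0\ \text{ for all } i .
\]
The first condition is needed to define (\ref{UF}). The second holds almost surely under assumption (A2) of Z19. Cost is the number of arithmetic operations and comparisons on real numbers. An exact answer is either $+\infty$ or a specified root of a polynomial of bounded degree.

As in Z19, put $\bt_i=\bw_i/r_i(\bb)$, $k_i^{\bv}=1/\bt_i'\bv$ and $g(\bv)=\mathrm{Med}\{k_i^{\bv}:\bt_i'\bv\neq0\}$. Since $g$ is odd, $S_y\UF(\bb)=\sup g$. Call a unit vector $\bv$ \emph{regular} if $\bt_i'\bv\ne0$ for all $i$.

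\hd{Lemma 2.1} The supremum of $g$ equals its supremum over regular directions.

\hd{Proof:} Given $\bv$, let $Z=\{i:\bt_i'\bv=0\}$. Take a regular $\mathbf{u}$, with its sign chosen so that $\bt_i'\mathbf{u}>0$ for at least half of $Z$. Approach $\bv$ along the directions of $\bv+\theta\mathbf{u}$, $\theta\downarrow0$. The values $k_i$ with $i\notin Z$ converge. Of the others, at least as many tend to $+\infty$ as to $-\infty$. Hence $\liminf g\ge g(\bv)$. \pend

The function $g$ is continuous at regular directions, so the $2^p$ open orthants can be treated one at a time. After changing signs of coordinates, it suffices to compute
\[
U=\sup\{\max(g(\bv),0):\ \bv\text{ regular, with positive coordinates}\}
\]
for arbitrary nonzero vectors $\bt_i$. We work with points $\bz=s\bv$, $s>0$, rather than with directions, because
\begin{equation}\label{slab}
k_i^{\bv}>s\iff 0<\bt_i'\bz<1 .
\end{equation}

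The supremum $U$ may be infinite or not attained, and the data may be degenerate. We therefore shrink the slabs (\ref{slab}) slightly. Take $1\gg\ep_0\gg\ep_1\gg\dots\gg\ep_{2n}\gg\ep_*>0$, each sufficiently small given the data and its predecessors. Let $\sigma(\bz)$ be the sum of the coordinates of $\bz$, let $\ts_i=(1+\ep_{n+i})\bt_i$, and define
\[
K=\{\bz\ge\mathbf{0}:\ep_0\le\sigma(\bz)\le1/\ep_0\},\qquad
h_i=\{\bt_i'\bz\ge\ep_i\sigma(\bz)\},\qquad h_{n+i}=\{\ts_i'\bz\le1\}.
\]
Let $H=\{h_1,\dots,h_{2n}\}$. We also regard $H$ as the set of the bounding hyperplanes. For $\bz\in K$ let $c(\bz)$ be the number of $i$ with $\bz\in h_i\cap h_{n+i}$. Three properties will be used.
\begin{itemize}
\item[\textbf{P1}] Every $h_l$ contains the origin.
\item[\textbf{P2}] $K\subseteq h_i\cup h_{n+i}$, so $c(\bz)=\#\{l:\bz\in h_l\}-n$. On $K\cap h_i\cap h_{n+i}$ we have $0<\bt_i'\bz<1$.
\item[\textbf{P3}] The hyperplanes of $H$ and the facet hyperplanes of $K$ through any one point of $K$ have linearly independent normals.
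\end{itemize}
P1 and P2 are immediate. For P3, start from the simple polytope $K$ and add the hyperplanes in order. The positions of $\partial h_l$ for two different values of $\ep_l$ are disjoint within $K$. So a given flat that meets $K$ is contained in $\partial h_l$ for at most one value of $\ep_l$, and finitely many values can be avoided.

A set $R\subseteq H$ cuts $K$ into closed $p$-dimensional polytopes, the \emph{cells} of $R$. By P3 they are simple, and each choice of sides for the hyperplanes of $R$ through a point $\bz\in K$ is realized by a cell containing $\bz$.

The parameters are handled symbolically, as in Edelsbrunner and M\"ucke (1990). Every number, point and hyperplane used below has \emph{bounded description}: it is defined by a first-order formula of bounded size in boundedly many $\bt_i$ and parameters. By quantifier elimination, a test on such objects reduces to the signs of finitely many fixed polynomials. The sign of a polynomial in the parameters is that of its lexicographically dominant nonzero term. Each test thus costs $O(1)$, and a run of the algorithm coincides with its run for all sufficiently separated real values of the parameters. We write $\lim$ for the iterated limit in which the parameters tend to zero, the smallest first. The limit of a number of bounded description is again given by a formula of bounded size, so it is found with cost $O(1)$.

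\subsection{Exact computation}

\subsubsection{Theoretical results}

Let $m=\lfloor n/2\rfloor$, let the maximum of an empty set be $0$, and put
\[
\rho=\max\{\|\bz\|:\bz\in K,\ c(\bz)\ge m+1\},\qquad
\psi(\bz,u)=\frac{\|\bz\|}2\Big(1+\frac1u\Big),\qquad P=K\cap\bigcap_{i=1}^nh_{n+i}.
\]
For even $n$, two kinds of pairs $(\bz,j)$ are needed.
\begin{itemize}
\item A pair is \emph{positive} if $\bz\in K$, $\ts_j'\bz\ge1$, and $\bz\in h_i\cap h_{n+i}$ for at least $m$ indices $i\ne j$. Its value is $\psi(\bz,\ts_j'\bz)$. Let $U^+$ be the largest such value.
\item A pair is \emph{mixed} if $\bz\in P$, $\bt_j'\bz\le-1$ and $c(\bz)\ge m$. Its value is $\psi(\bz,\bt_j'\bz)$. Let $U^-$ be the largest such value.
\end{itemize}
All three maxima are over compact sets.

\hd{Proposition 2.1} If $n$ is odd, $U=\lim\rho$. If $n$ is even, $U=\lim\max\{\rho,U^+,U^-\}$.

\hd{Proof:} For regular $\bv$ let $a\le b$ be the $(m+1)$th and $m$th largest of the $k_i^{\bv}$. Then $g=a$ for odd $n$ and $g=(a+b)/2$ for even $n$.

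Let $\bz=s\bv\in K$ with $\|\bv\|=1$. If $c(\bz)\ge m+1$, then $m+1$ of the $k_i^{\bv}$ exceed $s$, by P2 and (\ref{slab}). This persists at nearby regular directions with positive coordinates, so $s\le U$. If $(\bz,j)$ is a positive or a mixed pair, put $\alpha=s/\ts_j'\bz$ or $\alpha=s/\bt_j'\bz$, respectively. Then $m$ values $k_i^{\bv}$ with $i\ne j$ exceed $s$, and $\alpha\le\min(s,k_j^{\bv})$. At nearby regular directions $b\ge s$ and $a\ge\alpha-o(1)$. So the value $(s+\alpha)/2$ of the pair is at most $U$.

Conversely, let $\bv$ be regular with positive coordinates and $g(\bv)>0$. Fix $s>0$ and put $\bz=s\bv$. For all small parameters $\bz\in K$, and $\bz\in h_i\cap h_{n+i}$ whenever $k_i^{\bv}>s$. If $g(\bv)=a$, this gives $\lim\rho\ge s$ for every $s<a$. Otherwise $n$ is even and $|a|<b$. Take $|a|<s<b$ and $j$ with $k_j^{\bv}=a$, so that $\bt_j'\bz=s/a$. If $a>0$, the pair $(\bz,j)$ is positive. If $a<0$, every positive $k_i^{\bv}$ is at least $b$, so $\bt_i'\bz<1$ for all $i$ and the pair is mixed. In both cases its value tends to $(s+a)/2$. Let $s\uparrow b$. \pend

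The next result locates the optimal pairs. Write $B_\lambda=\{\bz:\|\bz\|\le\lambda\}$.

\hd{Proposition 2.2} Let $n$ be even.
\begin{itemize}
\item[(i)] On a polytope contained in $\{\ts_j'\bz\ge1\}$, the function $\psi(\bz,\ts_j'\bz)$ is largest at a vertex.
\item[(ii)] Suppose that $U^+>\rho$ and that $(\bz,j)$ attains $U^+$. Then $\|\bz\|>\rho$. Moreover, $\bz$ lies in a cell $C$ of $H$ that meets $B_\rho$ and whose interior points $\by$ satisfy $c(\by)\ge m$ and $\ts_j'\by>1$.
\item[(iii)] If $U^->0$, it is attained with $\bz$ on the relative boundary of a polygon $\Phi\cap P$. Here $\Phi$ is a plane formed by $p-2$ hyperplanes from $H$ and the facets of $K$ (for $p=2$, $\Phi=\R^2$).
\end{itemize}

\hd{Proof:} (i) For $u>0$ and $\mu\ge0$, the inequality $\psi(\bz,u)\le\mu$ reads $\|\bz\|\le2\mu u/(1+u)$. With $u=\ts_j'\bz$, the left side is convex in $\bz$ and the right side is concave. So the sublevel sets are convex.

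(ii) We have $\|\bz\|\ge\psi(\bz,\ts_j'\bz)>\rho$. By P3 there is a cell $C\ni\bz$ that lies on the outer side of $\partial h_{n+j}$ and inside every other $h_l$ containing $\bz$. Its interior points have the stated properties. Move such a point $\by$ toward the origin. It meets no hyperplane through the origin, and it reaches $\partial h_{n+j}$ before leaving $K$, because $\ep_0$ is small. Hence it leaves $C$ at a point $\by^\circ\in\partial h_{n+i}$ for some $i$ with $\by\notin h_{n+i}$. By P1 and P2, $c(\by^\circ)\ge m+1$. Therefore $\by^\circ\in B_\rho$.

(iii) Let $(\bz,j)$ be optimal and $u=\bt_j'\bz$. Intersect $P$ with all $h_i$ containing $\bz$ and with the hyperplane $\{\by:\bt_j'\by=u\}$. Every point of this polytope forms a mixed pair with $j$, of value proportional to its norm. So we may take $\bz$ to be a vertex. It then lies on at least $p-1$ hyperplanes from $H$ and the facets of $K$. Also $\bz\in\partial P$, since otherwise $(\theta\bz,j)$ would be a mixed pair of larger value $\|\bz\|(\theta+1/u)/2$ for some $\theta>1$. Choose one hyperplane through $\bz$ that bounds $P$, and let $p-2$ others define $\Phi$. By P3 the chosen hyperplane does not contain $\Phi$, which proves the claim. \pend

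The following published results will be used.
\begin{itemize}
\item[\textbf{T1}] (Raz (2015), Theorem 1.) Consider $N$ hyperplanes and a closed convex set $B$ in $\R^p$. There are $O(N^{p-1})$ pairs $(F,C)$ in which $C$ is a cell of the arrangement meeting $\partial B$ and $F$ is a face of $C$ disjoint from $B$.
\item[\textbf{T2}] (Matou\v{s}ek (1995).) For a set $L$ of $N$ hyperplanes and a constant $r$, a \emph{$(1/r)$-net} of size $O(r\log r)$ can be found deterministically with cost $O(N)$. This is a set $R\subseteq L$ that meets every open simplex met by more than $N/r$ members of $L$.
\item[\textbf{T3}] (Clarkson (1988), with nets in place of random samples.) For any $\eta>0$, a set of $N$ linear forms on $\R^p$ can be preprocessed with cost $O(N^{\lfloor p/2\rfloor+\eta})$ so that their minimum at any $\bz\in K$ is found with cost $O(\log(N+1))$. The structure triangulates the lower envelope of a net over the simplex $\{\bz\ge\mathbf0,\ \sigma(\bz)=1\}$, and recurses on the forms that pass below each piece. It uses only objects of bounded description.
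\item[\textbf{T4}] In the plane, an arrangement of $N$ lines is built with cost $O(N^2)$ (Edelsbrunner (1987)). An arrangement of $N$ circular arcs in general position is built with expected cost $O(N^2)$ (Mulmuley (1991)). An envelope of $N$ segments costs $O(N\log N)$ (Hershberger (1989)). So do an intersection of $N$ halfplanes and the minimization diagram of $N$ affine functions. This diagram has $O(N)$ edges, and a point can be located in it with cost $O(\log N)$ (Edelsbrunner (1987)).
\end{itemize}

T1 counts only faces outside the ball. We therefore need to divide the cells into simplices in such a way that the faces inside the ball cost nothing. The dissection that Rogers (1958) used for Voronoi cells has this property.

For a face $F$ of a cell $C$ of $R$, let $o(F)$ be the point of $F$ nearest to the origin. Each chain of faces $F_0\subset\dots\subset F_p=C$ with $\dim F_k=k$ gives the simplex $\mathrm{conv}\{o(F_0),\dots,o(F_p)\}$. Let $\T(R)$ be the set of all $p$-dimensional simplices obtained in this way. Let $\T_\lambda(R)$ consist of those that meet $B_\lambda$ but are not contained in it. For $L\subseteq H$, let $L_\tau$ be the set of hyperplanes of $L$ that meet the interior of $\tau$.

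\hd{Proposition 2.3} Let $\lambda\ge0$.
\begin{itemize}
\item[(i)] $\T(R)$ covers $K$. If a cell $C$ of $R$ meets $B_\lambda$, then $\T_\lambda(R)$ covers $C\setminus B_\lambda$.
\item[(ii)] $|\T(R)|=O(1+|R|^p)$ and $|\T_\lambda(R)|=O(1+|R|^{p-1})$.
\item[(iii)] Let $|L|=N$ and $1\le r\le N$. If $R$ contains each member of $L$ independently with probability $r/N$, then for a constant $C_1$ depending only on $p$,
\[
E\sum_{\tau\in\T_\lambda(R)}\exp\Big(\frac{r|L_\tau|}{2N}\Big)\le C_1r^{p-1}.
\]
\end{itemize}

\hd{Proof:} (i) A face $F$ of positive dimension is the union of the pyramids with apex $o(F)$ over its facets. By induction the simplices of $C$ cover $C$. Those of full dimension have a closed and dense union, so they suffice. All of them contain $o(C)$, which lies in $B_\lambda$ if $C$ meets $B_\lambda$.

(ii) Cells are simple, so each pair $(F_0,C)$ belongs to $p!$ chains. There are $O(1+|R|^p)$ such pairs. Since $\|o(F_0)\|\ge\dots\ge\|o(F_p)\|$, a simplex of $\T_\lambda(R)$ has $\|o(C)\|\le\lambda<\|o(F_0)\|$. Enlarge the ball slightly. Its boundary then meets the interior of $C$, and the vertex $F_0$ is still outside. Apply T1 to $R$ together with the $p+2$ facet hyperplanes of $K$. (By P3 the pairs being counted survive a small perturbation into general position.)

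(iii) The argument is a form of the sampling method of Clarkson and Shor (1989) and Chazelle and Friedman (1990). Let $\tau\in\T_\lambda(R)$ come from a chain in $C$. Let $D$ be the set of hyperplanes of $R$ that contain a vertex of $\tau$. By P3, $|D|\le p(p+1)$. If $D\subseteq R'\subseteq R$, the cell $C'\supseteq C$ of $R'$ coincides with $C$ near every $o(F_k)$. The faces of $C'$ with the same affine hulls as the $F_k$ form a chain. On the $k$th of them, $o(F_k)$ minimizes the norm locally, hence globally. Thus $\tau\in\T_\lambda(R')$.

Fix $\tau$ and put $w=|L_\tau|$. Let $\pi_q$ be the probability that $\tau\in\T_\lambda(R)$ at sampling rate $q$, and let $\pi_q^*$ be the same probability when only $L\setminus L_\tau$ is sampled. Then $\pi_q=(1-q)^w\pi_q^*$. Deleting each sampled hyperplane with probability $1/2$ shows that $\pi^*_{q/2}\ge2^{-p(p+1)}\pi_q^*$. Since $(1-q)/(1-q/2)\le e^{-q/2}$, we get
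\[
e^{qw/2}\pi_q\le2^{p(p+1)}\pi_{q/2}.
\]
Take $q=r/N$ and sum over $\tau$. By (ii) and the binomial moment bound $E|R|^{p-1}=O(r^{p-1})$, the sum of the right sides is $O(r^{p-1})$. \pend

\hd{Theorem 2.1} Under (A), for any sample and any $\bb\in\R^p$, $\UF(\bb)$ and $\mathrm{PRD}(\bb)$ can be computed exactly by a randomized algorithm that never errs and has expected cost
\begin{itemize}
\item[(i)] $O(n\log n)$ for $p=2$;
\item[(ii)] $O(n^{p-1})$ for $p>2$ and odd $n$;
\item[(iii)] $O(n^{p-1}\log^{c_p}n)$ for $p>2$ and even $n$, where $c_p$ depends only on $p$.
\end{itemize}
They can also be computed deterministically, with worst-case cost $O(n^{p-1}\log^3n)$ in cases (i) and (ii), and $O(n^{p-1+\eta})$ for any fixed $\eta>0$ in case (iii).

\hd{Proof:} By Section 2.1 and Proposition 2.1, it suffices to compute $\rho$ and, for even $n$, also $\max\{\rho,U^+\}$ and $U^-$. Lemmas 2.2, 2.3 and 2.4 below do this in turn.

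The first two lemmas use trees of the following kind. A node is a triple $\nu=(Q,L,\kappa)$ of a polytope, a subset of $H$ and an integer. The root is $(K,H,-n)$, and a node with $L=\emptyset$ is a leaf. At any other node a set $R\subseteq L$ is chosen, and a simplex $\tau\in\T(R)$ gives the child
\[
\big(Q\cap\tau,\ \ L_\tau,\ \ \kappa+\#\{h\in L\setminus L_\tau:\tau\subseteq h\}\big).
\]
At level $\ell$ the polytope $Q$ is stored as a list $G$ of $O(\ell+1)$ constraints. It may be empty or of lower dimension. It is never triangulated again, so descriptions stay bounded. Put $c_\nu(\bz)=\kappa+\#\{h\in L:\bz\in h\}$. A halfspace that was dropped without being counted has no point of $Q$ in its interior. Hence
\begin{equation}\label{count}
c_\nu\le c\ \text{ on }Q,\quad\text{with equality at points lying on no hyperplane of }H .
\end{equation}

\hd{Lemma 2.2} The number $\rho$ can be computed with expected cost $O(n^{p-1}+n\log n)$, and deterministically with cost $O(n^{p-1}\log^3n)$.

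\hd{Proof:} Let $\mathrm{val}(\nu)=\max\{\|\bz\|:\bz\in Q,\ c_\nu(\bz)\ge m+1\}$, so that $\rho$ is the value of the root. At each node take a $(1/r)$-net $R$, for a large constant $r$, and use all $\tau\in\T(R)$. There are at most $s=O((r\log r)^p)$ children, each with $|L_\tau|\le|L|/r$.

\emph{The value of a node is the largest value of its children.} No child has a larger value. Conversely, let $\bz\in Q$. By P3, some cell $C\ni\bz$ of $L$ lies in all halfspaces of $L$ that contain $\bz$. As $\T(R)$ is a finite closed cover of $K$, some $\tau$ contains both $\bz$ and an interior point of $C$. Every $h\in L\setminus L_\tau$ containing $\bz$ then contains $\tau$. So the count of $\bz$ is unchanged in this child.

\emph{Testing whether $\mathrm{val}(\nu)>\lambda$.} Put $\lambda'=\lambda+\ep_*$. We look for a \emph{witness}, that is, a point $\bz\in Q$ with $\|\bz\|\ge\lambda'$ and $c_\nu(\bz)\ge m+1$. If there is a witness, then there is one that is
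\begin{itemize}
\item[(a)] a vertex of the arrangement of $L\cup G$ lying on a hyperplane of $G$, or
\item[(b)] a point of $K\cap\partial B_{\lambda'}$ lying on $p-1$ hyperplanes of $L$.
\end{itemize}
To see this, intersect $Q$ with the halfspaces of $L$ containing a witness $\bz$, and call the result $Q'$. By P1, moving $\bz$ toward the origin keeps it in $Q'$ until it meets a hyperplane of $G$. So $Q'$ has a vertex on such a hyperplane. It also has a vertex of norm at least $\lambda'$. Suppose there is no witness of type (a). Then a path of edges between these two vertices contains an edge with one end of norm at least $\lambda'$ and the other of norm less than $\lambda'$. The first end lies on no hyperplane of $G$, so the edge lies on $p-1$ hyperplanes of $L$. It contains a witness of type (b).

Let $N=|L|$. For $p=2$, sort the candidates along each line of $G$ and along the circle. Let $p>2$. For (a), build the line arrangement in every plane formed by one hyperplane of $G$ and $p-3$ of $L\cup G$. For (b), intersect $\partial B_{\lambda'}$ with every $3$-flat that is formed by $p-3$ hyperplanes of $L$ and meets $K$. On the resulting $2$-sphere, the other hyperplanes cut out $O(N)$ circular arcs within $K$. By P3 and the choice of $\ep_*$, no two arcs are tangent and no three are concurrent. Build their arrangement by T4, after stereographic projection.

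In every case we now know the order of the candidates along each line or arc. Compute $c_\nu$ at one point of the curve, update it along the curve, and check each candidate against $G$. The expected cost of the test is
\[
(\ell+1)^{O(1)}D(N),\qquad D(N)=O(1+N^{p-1}+N\log(N+1)).
\]

\emph{Optimization.} Following Chan (1999), visit the children in random order. Evaluate a child recursively only if the test shows that it beats all earlier children and $0$. The $i$th child does so with probability at most $1/i$, so on average at most $1+\ln s$ children are evaluated. A leaf is evaluated by listing the vertices of $Q$. Choose $r$ so large that $1+\ln s\le r/2$. The expected total cost is then
\[
\sum_{\ell\le1+\log_r(2n)}(r/2)^\ell(\ell+1)^{O(1)}D(2n/r^\ell)=O(n^{p-1}+n\log n).
\]

For the deterministic bound, use the test at the root only. Order the candidates by sorting along each of the $O(n^{p-2})$ lines and circles, with cost $O(n^{p-1}\log n)$. With the sorting network of Ajtai, Koml\'os and Szemer\'edi (1983), the comparisons that depend on $\lambda$ form $O(\log n)$ rounds of $O(n^{p-1})$ comparisons. Each comparison has $O(1)$ critical values of $\lambda$. Parametric search (Megiddo (1983)) resolves a round by a binary search over its critical values, using $O(\log n)$ tests. It finds $\rho$ with cost $O(n^{p-1}\log^3n)$. \pend

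\hd{Lemma 2.3} Let $n$ be even and let $\rho$ be known. For $p=2$, $\max\{\rho,U^+\}$ can be computed deterministically with cost $O(n\log n)$. For $p>2$, it can be computed with expected cost $n^{p-1}\log^{O(1)}n$, and deterministically with cost $O(n^{p-1+\eta})$.

\hd{Proof:} In each case we record the values of certain positive pairs, and show that $U^+$ is recorded whenever $U^+>\rho$. In that event $\bz$, $j$ and $C$ are as in Proposition 2.2(ii).

\medskip\noindent(i) \textbf{The case $p=2$.} Write the points of $K$ as $(x,1-x)'/\theta$, with $0\le x\le1$ and $\ep_0\le\theta\le1/\ep_0$. The halfplane $h_i$ becomes a condition on $x$ alone. The halfplane $h_{n+i}$ becomes $f_i(x)\le\theta$, where $f_i(x)=(x,1-x)\ts_i$. Define
\[
\gamma(x)=\max\Big\{\ep_0,\frac{\|(x,1-x)\|}{\rho+\ep_*}\Big\},
\]
\[
f_-(x)=\max\big(\{\ep_0\}\cup\{f_i(x):f_i(x)<\gamma(x)\}\big),\qquad
f_+(x)=\min\{f_i(x):f_i(x)>\gamma(x)\}.
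\]
Each $f_i$ meets the convex function $\gamma$ at most twice. So $f_-$ and $f_+$ are envelopes of $O(n)$ segments, and T4 computes them with cost $O(n\log n)$.

Cut $[0,1]$ at their breakpoints, at the points where some $f_i$ meets $\gamma$, and at the boundaries of the conditions $h_i$. On each open piece, the number $\mu$ of indices $i$ for which $h_i$ holds and $f_i<\gamma$ is constant. One sweep finds all these numbers. Consider a piece on which $\mu\ge m$ and $f_+$ is defined, say $f_+=f_k$. The points $(x,1-x)'/f_-(x)$ form a segment, and each of them forms a positive pair with $k$, of value
\begin{equation}\label{val2}
\tfrac12\|(x,1-x)\|\big(1/f_-(x)+1/f_+(x)\big).
\end{equation}
Record the values at the two ends of the segment. By Proposition 2.2(i), the larger of them bounds (\ref{val2}) on the piece. The total cost is $O(n\log n)$.

Suppose $U^+>\rho$. Let $\by=(x,1-x)'/\theta$ be an interior point of $C$ near $\bz$, with $x$ not a cut point. Then $\ep_0<\theta<\gamma(x)$ and $\mu\ge c(\by)\ge m$. No $f_i(x)$ lies in $(\theta,\gamma(x))$, for the point $(x,1-x)'/f_i(x)$ would have norm above $\rho$ and count at least $m+1$. Hence $f_-(x)\le\theta$ and $f_+(x)\le f_j(x)$. So (\ref{val2}) is at least $\psi(\by,\ts_j'\by)$. Let $\by\to\bz$.

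\medskip\noindent(ii) \textbf{The cases $p>2$.} Build a tree using only the simplices $\tau\in\T_\rho(R)$. The choice of $R$ is given below. With each child store the set
\[
J_\tau=\{k:\ h_{n+k}\in L\setminus L_\tau,\ \tau\not\subseteq h_{n+k}\},
\]
and preprocess the forms $\ts_k$, $k\in J_\tau$, by T3. Now take each leaf with $\kappa\ge m$, each vertex $\mathbf q$ of its polytope $Q$, and each $\tau$ on its path with $J_\tau\ne\emptyset$. Record
\[
\psi\Big(\mathbf q,\ \min_{k\in J_\tau}\ts_k'\mathbf q\Big).
\]

For $k\in J_\tau$ we have $\ts_k'\mathbf q\ge1$, and $\mathbf q$ lies in at least $n+m$ halfspaces other than $h_{n+k}$. So it lies in $h_i\cap h_{n+i}$ for at least $m$ indices $i\ne k$. Thus every record is the value of a positive pair.

Suppose $U^+>\rho$, and let $\by$ be an interior point of $C$ with $\|\by\|>\rho$. For every $R$, the cell of $R$ containing $C$ meets $B_\rho$. By Proposition 2.3(i), $\by$ can be followed from the root down to a leaf whose polytope $Q$ contains it. At this leaf $\kappa=c(\by)\ge m$ by (\ref{count}). Also $j\in J_\tau$ for the simplex $\tau$ at which $h_{n+j}$ was dropped. By Proposition 2.2(i), and since $\psi$ decreases in $u>0$, some vertex of $Q$ yields a record of at least $\psi(\by,\ts_j'\by)$. Letting $\by\to\bz$ proves correctness.

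\emph{Randomized choice of $R$.} The set $\T_\rho(R)$ can be listed by brute force with cost $O(1+|R|^{A})$, for a constant $A\ge p$. Put $\delta=1/(2A)$ and let $N_0$ be a large constant. At a node with $N=|L|\le N_0$, take $R=L$, which gives $O(1)$ leaves. If $N>N_0$, put $r=\lceil N^\delta\rceil$ and sample $R$ as in Proposition 2.3(iii) until
\begin{equation}\label{accept}
|R|\le4r\qquad\text{and}\qquad\sum_{\tau\in\T_\rho(R)}\exp\Big(\frac{r|L_\tau|}{2N}\Big)\le4C_1r^{p-1}.
\end{equation}
By Markov's inequality, a trial succeeds with probability at least $1/2$. It costs $O(Nr^A)=O(N^{3/2})$. The $O(r^{p-1})$ structures T3, built with $\eta=1/2$, cost $O(N^{\lfloor p/2\rfloor+1})$ together. Since $p\ge3$, the expected cost of the node is $O(N^{p-1})$.

Bounding each term of (\ref{accept}) by the sum, and using $(1+x)^{p-1}=O(e^x)$, we obtain
\[
|L_\tau|\le\frac{2N}r\ln(4C_1r^{p-1})\le N^{1-\delta/2},\qquad
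\sum_\tau(1+|L_\tau|)^{p-1}\le C_2(1+N)^{p-1}
\]
for a constant $C_2$. After enlarging $C_2$, the second bound also holds for $N\le N_0$. By the first bound the tree has $O(\log\log n)$ levels. By the second,
\[
\sum_{\text{nodes}}(1+|L|)^{p-1}\le C_2^{O(\log\log n)}\,n^{p-1}=n^{p-1}\log^{O(1)}n .
\]
This bounds both the expected cost of building the tree and the number of leaves. A leaf has $O(\log\log n)$ constraints, so its vertices and queries cost $\log^{O(1)}n$.

\emph{Deterministic choice of $R$.} Take a $(1/r)$-net for a constant $r$. By Proposition 2.3(ii) a node has $O((r\log r)^{p-1})$ children, which is at most $r^{p-1+\eta/2}$ for large $r$. A node at level $\ell\le1+\log_r(2n)$ has $N\le2n/r^\ell$ and costs $O(1+N^{p-1})$. Each level therefore costs $O(n^{p-1+\eta/2})$. Each leaf costs $\log^{O(1)}n$ more, and the total is $O(n^{p-1+\eta})$. \pend

\hd{Lemma 2.4} For even $n$, $U^-$ can be computed deterministically with cost $O(n^{p-1}\log n)$.

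\hd{Proof:} Treat each of the $O(n^{p-2})$ planes $\Phi$ in Proposition 2.2(iii) as follows. By T4, compute the polygon $\Phi\cap P$ and the minimization diagram of the forms $\bt_j'\bz$ on $\Phi$. Cut the boundary of the polygon at its corners, at the hyperplanes $\partial h_1,\dots,\partial h_n$, and at the lines supporting the edges of the diagram. Each of these $O(n)$ lines adds at most two cut points, found by binary search.

Sort the cut points and walk around the boundary. This gives $c$ at every cut point and on every open piece. Point location gives, for each of them, an index $j$ minimizing $\bt_j'\bz$ there. This is the best index, because $\psi(\bz,u)$ decreases in $u<0$. For every cut point and piece with $c\ge m$, maximize $\psi(\bz,\bt_j'\bz)$ over its closure subject to $\bt_j'\bz\le-1$. Each such problem has bounded description, and all its feasible points give mixed pairs. The cost is $O(n\log n)$ per plane. \pend

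The three lemmas give all the bounds of Theorem 2.1. \pend

\subsubsection{Exact computation algorithm}

\noindent\textbf{Input:} a sample and a $\bb$ satisfying (A). \textbf{Output:} $\UF(\bb)$ and $\mathrm{PRD}(\bb)$.
\begin{itemize}
\item[(a)] Compute $S_y$ and the $\bt_i$. Carry out (b)--(d) for each of the $2^p$ sign changes of the coordinates.
\item[(b)] Compute $M=\rho$ by Lemma 2.2.
\item[(c)] If $n$ is even, replace $M$ by $\max\{\rho,U^+,U^-\}$, using Lemmas 2.3 and 2.4.
\item[(d)] Store $\lim M$.
\item[(e)] Divide the largest stored number by $S_y$ to get $\UF(\bb)$. Return it together with $1/(1+\UF(\bb))$.
\end{itemize}

\hd{Remarks 2.1}
\begin{itemize}
\item[(I)] Only polynomials of bounded degree in boundedly many inputs are evaluated. The bounds therefore also hold on a word RAM for rational data with $O(\log n)$ bits.
\item[(II)] The proof uses no bound on the number of pieces of $g$. That number can be as large as T\'oth's bound. Indeed, translate his point set far in a generic direction, and take its points as the $\bt_i$. At each halving direction all $\bt_i'\bv$ then have one sign, so the middle terms of $\{k_i^{\bv}\}$ and $\{\bt_i'\bv\}$ have the same indices. In particular, the count $O(n)$ stated for $p=2$ in Lemma 2.1(i) of Z19 does not hold for all samples. \hfill$\blacksquare$
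\end{itemize}

\section{Lower bounds for the computation of PRD}

We now check that little room is left in Theorem 2.1. Both reductions below add artificial observations to move a prescribed rank to the median, in the spirit of EHM06.

Geometric lower bounds were long based on the 3SUM hypothesis, which Alman and Vassilevska Williams (2026) have refuted. See Fischer (2026) on the hardness of geometric problems after that result. We use the strong exponential time hypothesis (SETH) of Impagliazzo and Paturi (2001) in its randomized form: for every $\eta>0$ there is a $q$ such that $q$-SAT with $V$ variables has no bounded-error algorithm of cost $O(2^{(1-\eta)V})$. Encoding truth assignments by residues modulo primes goes back to Stockmeyer and Meyer (1973), and no novelty is claimed for the encoding step.

\hd{Proposition 3.1}
\begin{itemize}
\item[(i)] For $p=2$, comparing $\UF(\bb)$ with a given number requires cost $\Omega(n\log n)$ in the algebraic computation tree model. The same holds for the expected cost of randomized algorithms that never err.
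\item[(ii)] Let $p>2$ and $\eta>0$. Under SETH, no word RAM algorithm computes $\UF(\bb)$ with cost $O(n^{p-1-\eta})$ for rational data with $O(\log n)$ bits. This holds for either parity of $n$, and even for approximation within any constant factor.
\end{itemize}

\hd{Proof:} Take $\bb=\mathbf0$ and write $\bz=(z_0,\dots,z_{p-1})'$. Note that $S_y>0$ if no value occurs more than $n/2$ times among the $y_i$. By Lemma 2.1 and (\ref{slab}), if $\sup g>s>0$, then some $\bz$ of norm $s$ satisfies $0<\bt_i'\bz<1$ for at least $\lceil n/2\rceil$ indices $i$.

(i) For large $n$ write $\lfloor n/2\rfloor+2=2N+e$ with $e\in\{0,1\}$, and put $\Lambda=4N+8$. Given real $x_1,\dots,x_N$, take the $2N$ observations $(x_i,\pm1)$, together with $\lceil n/2\rceil-2$ copies of $(0,\Lambda)$ and $e$ copies of $(0,-\Lambda)$. Then $S_y$ is positive and does not depend on the $x_i$.

A point in $\lceil n/2\rceil$ slabs satisfies $|z_0+x_iz_1|<1$ for two indices $i$. If the $x_i$ are a permutation of $1,\dots,N$, this forces $|z_1|<2$ and $|z_0|<2N+1$. So $\sup g\le2N+3$. If instead $x_i=x_j$ for some $i\neq j$, take a regular $\bv$ that has positive first coordinate and is almost orthogonal to $(1,x_i)'$. Then at least $\lceil n/2\rceil$ of the values $k_l^{\bv}$ are at least $\Lambda$, and more than $\lceil n/2\rceil$ are positive. So $\sup g\ge\Lambda/2>2N+3$.

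The $N!$ permutations therefore lie in different components of the set $\{(x_1,\dots,x_N):\sup g\le2N+3\}$. By the argument of Ben-Or (1983), a tree can accept points of at most $2^{O(h+N)}$ components within $h$ steps. Hence every correct tree has average cost $\Omega(N\log N)$ over the permutations. Averaging over the random choices gives the claim for randomized algorithms.

(ii) Let $d=p-1$, assume $\eta\le1$, and take a $q$-CNF formula with a large number $V$ of variables and no repeated clause.

\emph{Encoding.} Split the variables into $d$ groups of almost equal size. Split each group into as few blocks of at most $b=\lceil\sqrt V\rceil$ variables as possible. Give each block its own prime in $(2^b,2^{b+1})$. Let $X=2^{V/d+O(\sqrt V)}$ be the largest product of the primes of one group. A vector $\bx\in\{1,\dots,X\}^d$ encodes an assignment: a block of group $i$ with prime $\pi$ reads its truth values from the last binary digits of $\xi_i\bmod\pi$. By the Chinese remainder theorem, every assignment occurs.

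For a clause, let $M_i$ be the product of the primes of the blocks of group $i$ that it involves. Put $M=\prod_iM_i=2^{O(\sqrt V)}$ and $\phi(\bx)=\sum_i(M/M_i)\xi_i$. The residue of $\phi(\bx)$ modulo $M_i$ determines that of $\xi_i$. So the clause holds exactly when $\phi(\bx)$ belongs to an explicit set $S\subseteq\{1,\dots,dMX\}$. Add the $d$ coordinate forms, each with $S=\{1,\dots,X\}$. We obtain pairs $(\phi_a,S_a)$, $a=1,\dots,k$, with $k<N:=\sum_a|S_a|=2^{V/d+O(\sqrt V)}$. The formula is satisfiable if and only if some integer vector $\bx$ has $\phi_a(\bx)\in S_a$ for all $a$.

\emph{The sample.} Put $W=N+p$. Let the forms $\bt_i'\bz$ be
\begin{itemize}
\item[(1)] $\pm(\phi_a(z_1,\dots,z_d)-sz_0)$, for all $a$ and all $s\in S_a$;
\item[(2)] $W$ copies of each of the $p$ forms $(2z_i-z_0)/\Lambda$, $1\le i\le d$, and $((dX+1)z_0-z_1-\dots-z_d)/\Lambda$;
\item[(3)] $-\sum_{i=0}^dj^{i+1}z_i$, for $j=1,\dots,pW+2k-2N-e$, where $e\in\{0,1\}$ sets the parity.
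\end{itemize}
Then $\lceil n/2\rceil=pW+k$. Let $T=n^{O(1)}$ be an integer bounding the $\ell_1$ norms of all the coefficient vectors before division by $\Lambda$. Put $Y=p^2T^p$ and $\Lambda=2\Gamma TY$, where $\Gamma\ge2$ is any fixed integer. Every coefficient of $z_0$ is nonzero, so each form comes from an observation whose $y_i$ is the reciprocal of that coefficient. No value of $y_i$ occurs more than $\max(dW,k+1)\le n/2$ times. Thus (A) holds.

Suppose $\bx$ encodes a satisfying assignment. Take a regular $\bv$ close to the direction of $(1,\bx')'$. All values $k_i^{\bv}$ from (2), and $k$ values from (1), are at least $\Lambda/T$. In all, $pW+N>\lceil n/2\rceil$ values are positive. Hence $\sup g\ge\Lambda/(2T)=\Gamma Y$.

Conversely, suppose $\sup g>Y$. Then some $\bz$ of norm $Y$ lies in at least $pW+k$ slabs. At most $N$ of them come from (1). At most $p-1$ come from (3), since any $p$ of those integer forms are independent and Cramer's rule would give $\|\bz\|\le p^2T^{p-1}$. As $N+p-1<W$, the point lies in all slabs from (2). It follows that all its coordinates are positive and that $\|\bz\|\le(dX+2)z_0\le Tz_0$. So $z_0>2T$, and $\bz$ lies in no slab from (3).

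The vector $\bx=(z_1,\dots,z_d)'/z_0$ therefore satisfies $|\phi_a(\bx)-s|<1/(2T)$ for at least $k$ pairs $(a,s)$ with $s\in S_a$. There is at most one such pair for each $a$, hence exactly one. By the coordinate forms, rounding $\bx$ to the nearest integer vector changes each $\phi_a$ by less than $1/2$. The rounded vector satisfies $\phi_a=s$ exactly for every $a$, so the formula is satisfiable.

An algorithm of cost $O(n^{d-\eta})$ that distinguishes $\sup g\le Y$ from $\sup g\ge\Gamma Y$ would thus solve $q$-SAT with cost $2^{(1-\eta/d)V+O(\sqrt V)}$ for every $q$. This contradicts SETH. \pend

\section{Concluding remarks}

The exponent of $n$ in the cost of computing the PRD exactly has been lowered from $2$ to $1$ for $p=2$, and from $p(p-1)+1$ to $p-1$ for $p>2$. The expected cost for $p=2$ is optimal for algebraic computation trees. For $p>2$ the exponent is optimal under SETH.

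Several questions remain. We do not know whether the logarithmic factors for even $n$ and $p>2$ can be removed. The constants grow quickly with $p$, and the algorithms have not been implemented. Finally, the results concern the depth of a given $\bb$ with nonzero residuals. The cost of computing the deepest $\bb$, the PRD induced median, exactly is not settled here.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}
\item Ajtai, M., Koml\'os, J. and Szemer\'edi, E. (1983). Sorting in $c\log n$ parallel steps. \emph{Combinatorica} 3.
\item Alman, J. and Vassilevska Williams, V. (2026). Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.
\item Ben-Or, M. (1983). Lower bounds for algebraic computation trees. \emph{Proc. 15th STOC}.
\item Cao, Y., Qi, H. and Wang, H. (2026). The sharp exponent in the second selection lemma. arXiv:2612.38618.
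\item Chan, T. M. (1999). Geometric applications of a randomized optimization technique. \emph{Discrete Comput. Geom.} 22.
\item Chazelle, B. and Friedman, J. (1990). A deterministic view of random sampling and its use in geometry. \emph{Combinatorica} 10.
\item Clarkson, K. L. (1988). A randomized algorithm for closest-point queries. \emph{SIAM J. Comput.} 17.
\item Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4.
\item Edelsbrunner, H. (1987). \emph{Algorithms in Combinatorial Geometry}. Springer.
\item Edelsbrunner, H. and M\"ucke, E. P. (1990). Simulation of simplicity. \emph{ACM Trans. Graph.} 9.
\item Erickson, J., Har-Peled, S. and Mount, D. M. (2006). On the least median square problem. \emph{Discrete Comput. Geom.} 36.
\item Fischer, N. (2026). Beyond 3SUM-hardness for geometric problems. arXiv:2610.32162.
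\item Hershberger, J. (1989). Finding the upper envelope of $n$ line segments in $O(n\log n)$ time. \emph{Inform. Process. Lett.} 33.
\item Impagliazzo, R. and Paturi, R. (2001). On the complexity of $k$-SAT. \emph{J. Comput. System Sci.} 62.
\item Maronna, R. A. and Yohai, V. J. (1993). Bias-robust estimates of regression based on projections. \emph{Ann. Statist.} 21.
\item Matou\v{s}ek, J. (1995). Approximations and optimal geometric divide-and-conquer. \emph{J. Comput. System Sci.} 50.
\item Megiddo, N. (1983). Applying parallel computation algorithms in the design of serial algorithms. \emph{J. ACM} 30.
\item Mulmuley, K. (1991). A fast planar partition algorithm, II. \emph{J. ACM} 38.
\item Raz, O. E. (2015). On the zone of the boundary of a convex body. \emph{Comput. Geom.} 48. arXiv:1306.2104.
\item Rogers, C. A. (1958). The packing of equal spheres. \emph{Proc. London Math. Soc.} (3) 8.
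\item Rousseeuw, P. J. and Hubert, M. (1999). Regression depth. \emph{J. Amer. Statist. Assoc.} 94.
\item Stockmeyer, L. J. and Meyer, A. R. (1973). Word problems requiring exponential time. \emph{Proc. 5th STOC}.
\item T\'oth, G. (2001). Point sets with many $k$-sets. \emph{Discrete Comput. Geom.} 26.
\item Zuo, Y. (2018). On general notions of depth for regression. Preprint; published in \emph{Statist. Sci.} 36 (2021).
\item Zuo, Y. (2019). Computation of projection regression depth and its induced median. arXiv:1905.11846.
\item Zuo, Y. (2020). Exact computation of projection regression depth and fast computation of its induced median and other estimators. arXiv:2005.01262.
\end{list}}

\end{document}
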